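# On the Failure of Linear Mode Connectivity in Wide Mixture-of-Experts Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained two-layer networks in the mean-field regime are joined, after a permutation of their neurons, by a segment whose loss barrier vanishes as the width grows. Experiments have suggested that this Linear Mode Connectivity (LMC) extends to Mixture-of-Experts (MoE) architectures. We prove that routing obstructs it. For sparse MoE networks of any depth with analytic activations, such as GELU or SwiGLU, a low-loss segment forces one endpoint to fit the data under the routing decisions of the other. We apply this to networks trained by any fixed number of steps of SGD or Adam, followed by a least-squares fit of the output weights. For generic labels and learning rates, two runs reach zero loss but keep a barrier that does not vanish with the expert width, unless their output layers route every training input identically up to relabeling. The bound holds under all symmetries that keep the weights bounded. In contrast, sharing the initial routers restores LMC, even though the experts are initialized independently. Finally, on symmetric tasks and for any optimizer that respects the symmetry, LMC between accurate models implies that a single fixed route already solves the task.

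## 1 Introduction

Many of the differences between two trained neural networks disappear once their hidden units are put in the same order. An MoE network has a second source of variation, because training also decides which inputs each expert will serve. We ask whether wide experts can compensate for this variation, and show that in general they cannot.

**Linear Mode Connectivity.** Loss barriers along segments were studied by Frankle et al. [5]. Entezari et al. [3] conjectured that, for sufficiently wide networks, the barrier between SGD solutions can usually be removed by a permutation, and Ainsworth et al. [1] gave algorithms for finding one. Ferbach et al. [4] proved that the barrier vanishes with the width for two-layer networks in the mean-field regime [9]. Bürgin et al. [2] obtain upper bounds through neuron identifiability. The counterexamples in [1, 15] are constructed by hand, and so leave open what training produces.

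**Mixture-of-Experts.** Tran, Trinh, Bui and Nguyen [11] showed that, under nondegeneracy conditions, the symmetries of dense gates and of Top-$k$ gates with $k>1$ are expert permutations and gate translations. They proposed a matching algorithm and reported LMC for dense, sparse and shared-expert models. They name the absence of theoretical bounds on the barrier as a limitation. To our knowledge, it has remained open whether the barrier between trained MoEs vanishes at large width.

**Routing and Model Merging.** Huang et al. [6] observe that weight averaging disrupts routing. Wang et al. [13] replay the routes of one model inside another and find that a changed route need not be harmful. Our lower bound is expressed through the loss under such a replay. Its closest theoretical precedent is a lemma of Lubana et al. [7], which relates exact LMC of shallow ReLU networks to the agreement of their activation patterns. Vankadara et al. [12] note that, with finitely many experts, router variables remain explicit in the infinite-width limit.

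**Contribution.** Our results are arranged as follows.

1. In Section 3, we bound the barrier between any two sparse MoE networks from below by a replay loss. The constants do not depend on the expert width.
2. In Section 4, we prove that trained MoEs with different routes are not linearly mode connected, however wide their experts are, and that independent runs do produce different routes. We also prove that a shared router initialization restores LMC, and we extend the obstruction to sharp dense gates.
3. In Section 5, we show on symmetric tasks that LMC makes routing unnecessary, without analyzing the training dynamics.

Section 2 fixes the notation. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mixture-of-Experts Networks

**Experts.** An expert of width $h$ is a map

$$\mathcal E(u;\theta)=\frac1h\sum_{j=1}^h a_j\,\psi(u;w_j),$$

where the $a_j$ are vectors and $\psi$ is a scalar function, real-analytic in $(u,w)$. We call $(a_j,w_j)$ a *neuron*. This covers tanh, SiLU and SwiGLU neurons, and the GELU neurons used in the experiments of [11]. The factor $1/h$ fixes the scale of the weights and has no effect on linear interpolation.

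**Gates.** An MoE layer has $n$ routed experts and possibly some shared experts. Its *router* $(W_i,b_i)_{i\le n}$ computes scores $s_i(u)=W_iu+b_i$ and selects the set $T$ of the $k$ highest, with ties broken by index. The output is $\sum_i g_i\,\mathcal E(u;\theta_i)$. Shared experts have $g_i=1$, unselected experts have $g_i=0$, and selected experts have

$$g_i=\frac{e^{s_i}}{\sum_{l\in T}e^{s_l}}\quad\text{(SMoE)},\qquad\text{or}\qquad g_i=\frac{e^{s_i}}{\sum_{l\le n}e^{s_l}}\quad\text{(DeepSeekMoE)}.$$

We assume $1\le k<n$ unless stated otherwise. The case $k=n$ is *dense gating*.

**Networks.** A network $f(x;\phi)$ is a finite composition of blocks with separate parameters. Each block is either an MoE layer, applied token by token with or without a residual connection, or a *backbone* block that is real-analytic in its input and parameters. Linear maps, softmax attention and layer normalization with a positive stabilizer are backbone blocks. The architecture is fixed and only $h$ varies. We write $\|\phi\|_\infty$ for the largest absolute value of a parameter.

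**Routes.** A *route* $S$ specifies a set of $k$ experts for each MoE layer and token position. Let $f_S(x;\phi)$ be the output when these selections are imposed, with gate values still computed from the scores. Let $T(x;\phi)$ be the route that the network actually takes. The *margin* $\operatorname{mar}(x;\phi)$ is the smallest gap between a $k$-th and a $(k+1)$-th highest score in that forward pass.

### 2.2 Linear Mode Connectivity up to Symmetry

For data $(x_m,y_m)_{m\le N}$ with $y_m\in\mathbb R^p$, the loss and the barrier are

$$\mathcal L(\phi)=\frac1N\sum_m\|f(x_m;\phi)-y_m\|^2,$$

$$B(\phi,\phi')=\sup_{t\in[0,1]}\big[\mathcal L(\phi_t)-(1-t)\mathcal L(\phi)-t\mathcal L(\phi')\big],\qquad \phi_t=(1-t)\phi+t\phi'.$$

We call $\tilde\phi$ an *alignment* of $\phi$ if the two networks agree on the data and there is a permutation of the routed experts in each layer, jointly denoted $\tau$, such that

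$$f_S(x_m;\tilde\phi)=f_{\tau S}(x_m;\phi)\quad\text{for all } m \text{ and all routes } S.$$

When the data produce no ties, this includes the group $G(n)$ of expert permutations and gate translations from [11]. It also includes neuron permutations, Top-1 scaling, attention symmetries, and any replacement of an expert by other weights that compute the same function. Define

$$B_R(\phi_A,\phi_B)=\inf\big\{B(\phi_A,\tilde\phi):\ \tilde\phi\text{ is an alignment of }\phi_B,\ \|\tilde\phi\|_\infty\le R\big\}.$$

A gate translation changes no function on the segment, as observed in [11, Section 5.1]. Hence, for $R\ge\|\phi_B\|_\infty$, a lower bound on $B_R$ covers all of $G(n)$ combined with all neuron permutations.

## 3 A Lower Bound on the Loss Barrier of Sparse Mixture-of-Experts

For $\gamma>0$, the *replay loss* of $\phi'$ under the routes of $\phi$ is

$$\mathcal R_\gamma(\phi'\mid\phi)=\frac1N\sum_{m:\ \operatorname{mar}(x_m;\phi)\ge\gamma}\big\|f_{T(x_m;\phi)}(x_m;\phi')-y_m\big\|^2 .$$

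**Theorem 3.1 (Replay inequality).** *For all $R,\gamma>0$ there are $C<\infty$, $\omega\in(0,1)$ and $\ell\in(0,\tfrac12]$ such that, whenever $\|\phi\|_\infty,\|\phi'\|_\infty\le R$,*

$$\mathcal R_\gamma(\phi'\mid\phi)\le C\Big(\sup_{0\le t\le\ell}\mathcal L(\phi_t)\Big)^{\omega}\le C\Big(B(\phi,\phi')+\max\{\mathcal L(\phi),\mathcal L(\phi')\}\Big)^{\omega}.$$

*The constants depend on $R$, $\gamma$, the architecture and a bound on the data, but not on $h$ or $N$.*

The proof is in Appendix A. Its idea is that Top-$k$ selection is locally constant, so the network keeps the routes of $\phi$ near the start of the segment. With these routes imposed, the error is an analytic function of $t$. If it is small near $t=0$, it must remain small up to $t=1$, although the actual routes may have changed long before.

The inequality applies to every alignment $\phi'$ of $\phi_B$ within the norm bound, while its left side depends only on the expert permutation $\tau$. It therefore reduces a search over all symmetries to a comparison of routes.

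## 4 Linear Mode Connectivity of Trained Mixture-of-Experts

### 4.1 Training Procedure

In this section the network has arbitrary depth. Its last block is an MoE layer that acts on a single vector, such as a class token, and outputs the prediction.

**Initialization.** The backbone starts from fixed weights, for instance pretrained ones as in [11]. The neurons of each layer are drawn independently from a compactly supported law $\nu$, which may depend on the layer. The vector $V$ of all initial router parameters is independent of the neurons and has a density that does not depend on $h$.

**Stage 1.** For an arbitrary fixed number $K$ of steps, the parameters are updated by $\phi^{l+1}=\phi^l+\eta U^l$. The direction $U^l$ is computed from $\phi^0,\dots,\phi^l$ by a finite program that does not depend on $h$. The program manipulates *global variables*, which include the backbone and router parameters, and *neuron variables*, which take one value per neuron of an expert. It may:

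- (P1) apply a real-analytic function to global variables;
- (P2) apply a real-analytic function, neuron by neuron, to the global variables and the variables of that neuron;
- (P3) average a neuron variable over its expert, producing a global variable;
- (P4) branch on a Top-$k$ selection in the forward pass of the current network on a training input.

This is an elementary version of the program formalism of [14]. Backpropagation has this form when neuron gradients are multiplied by $h$, which is the usual mean-field scaling. Stage 1 thus covers SGD with any fixed sequence of minibatches, momentum, weight decay, the standard load-balancing loss, and Adam with its stabilizer inside the square root. Features and routers may move far from their initial values, and routes may change at every step.

**Stage 2.** The output weights $a_j$ of the last layer are trained to convergence by gradient flow on $\mathcal L$. This is a least-squares problem.

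Let $u_m^\circ$ be the input of the last layer on $x_m$ when the routers are zero, the backbone has its initial weights, and each expert is replaced by its mean under $\nu$. It does not depend on the route. We assume throughout this section that

$$\kappa=\Big(\int\psi(u_m^\circ;w)\,\psi(u_{m'}^\circ;w)\,d\nu\Big)_{m,m'\le N}\quad\text{is positive definite.}\tag{1}$$

For the activations listed above, with biases and with the support of the hidden weights having nonempty interior, (1) holds as soon as the $u_m^\circ$ are distinct (Remark B.1).

### 4.2 Independent and Shared Routers

Let $T^{\rm out}$ denote the selection made in the last layer. The *routing disagreement* of two networks is

$$\Delta(\phi_A,\phi_B)=\min_{\tau\in \mathrm S_n}\frac1N\,\#\big\{m:\ \tau T^{\rm out}(x_m;\phi_A)\ne T^{\rm out}(x_m;\phi_B)\big\}.$$

**Theorem 4.1 (Width does not remove the barrier).** *There is a finite union $\mathcal Y$ of proper affine subspaces of $\mathbb R^{N\times p}$, not depending on Stage 1, with the following property. Let $y\notin\mathcal Y$, fix any Stage 1, and let $\eta$ lie outside an exceptional set with no accumulation point.*

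*For every $\delta>0$ there is $R_0$, and for every $R\ge R_0$ there are $c>0$ and $h_0$, such that at every width $h\ge h_0$ two independent runs satisfy, with probability at least $1-\delta$:*

1. *$\mathcal L(\phi_A)=\mathcal L(\phi_B)=0$ and $\|\phi_A\|_\infty,\|\phi_B\|_\infty\le R_0$;*
2. *if $\Delta(\phi_A,\phi_B)>0$, then $B_R(\phi_A,\phi_B)\ge c$.*

We call such labels and learning rates *admissible*. By the theorem, a disagreement on a single input already prevents the barrier from vanishing. The main work is to show that a trained network fits no training input under a different output route. Section 3 then supplies the barrier.

The next result shows that the initial routers are the cause.

**Theorem 4.2 (Shared initial routers restore connectivity).** *In the setting of Theorem 4.1, suppose that the two runs share $V$ but draw their neurons independently. Then there are permutations of the neurons within each expert under which the barrier tends to $0$ in probability as $h\to\infty$. This also holds for $k=n$, and in particular for ordinary feedforward layers, where $k=n=1$.*

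It remains to check that independent runs disagree. The proof of Theorem 4.1 shows that

$$\pi(\eta)=\lim_{h\to\infty}\mathbb P\big(\Delta(\phi_A,\phi_B)>0\big)$$

exists for admissible $\eta$, and that all sufficiently small $\eta$, including $0$, are admissible.

**Proposition 4.3 (Independent runs route differently).** *Let $N\ge2$, let the labels be admissible, and let the density of $V$ be positive everywhere.*

1. *At any depth, $\pi(\eta)\to\pi(0)>0$ as $\eta\to0$.*
2. *For a single MoE layer trained by SGD, $\pi(\eta)>0$ for every admissible $\eta$.*
3. *For a single MoE layer, take the first $N$ terms of an infinite dataset whose inputs are dense in the input space. Suppose that Stage 1 reads a fixed finite set of examples, and that (1) and admissibility hold for every large $N$. Then $\pi(\eta)\to1$ as $N\to\infty$.*

For example, consider a sparse GELU layer trained in this way with SGD, on any dataset with at least two distinct inputs and generic labels. Its barrier modulo symmetries does not tend to zero in probability. Under the same procedure, the barrier of an ordinary GELU layer does. Thus the MoE analogue of the conjecture of [3] is false in the asymptotic sense in which [4] proves it for two-layer networks.

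Dense gates inherit the obstruction when they are sharp.

**Proposition 4.4 (Dense gating).** *Consider a single layer with $k=n\ge2$ and no shared experts, trained by SGD from the initial router $\beta V$. Let the labels and $\eta$ be admissible for the corresponding Top-1 SMoE layer, and compute $\Delta$ from the highest-scoring experts.*

*For every $\delta>0$ there are $c,\beta_0>0$ such that, for each $\beta\ge\beta_0$ and all large $h$, the following holds with probability at least $1-\delta$. Both runs have zero loss, and if $\Delta>0$, then the barrier is at least $c$ under every element of $G(n)$ combined with any neuron permutations. As $\beta\to\infty$, the limiting probability of $\Delta>0$ tends to its value for untrained routers.*

Theorems 4.1 and 4.2 are proved in Appendix B, and the propositions in Appendix C.

### 4.3 Role of the Assumptions and Size of the Barrier

**Generic labels.** Some exception is necessary. If all labels and all initial output weights are zero, every route fits every input and there is no barrier. Adding arbitrarily small label noise with a density avoids $\mathcal Y$ almost surely.

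**Analyticity and bounded weights.** These hypotheses make Theorem 3.1 uniform in the width. For the trained networks, boundedness is a conclusion of Theorem 4.1. We make no claim for ReLU experts, or for scalings in which $\|\phi\|_\infty$ grows with $h$.

**Size of the barrier.** The constant $c$ depends on the data and the training procedure, and it may be small. Our results are therefore compatible with the small barriers measured in [11] when one feedforward layer is replaced. When all layers are replaced, the test barriers reported there on One Billion Word remain between $0.57$ and $1.17$ after matching. The following example shows directly that the barrier can be large under every permutation.

**Example 4.5.** Take orthonormal inputs, labels $y_m=\pm1$, and one Top-1 SMoE layer with $\psi(x;w)=\tanh(w\cdot x)$. Start from $w_j=0$ and $a_j=\pm1$, and take one full-batch gradient step with $\eta=N/4$. Only the hidden weights move. In an expert that serves the set $I$ of examples, they become $w_j=\frac12a_j\sum_{m\in I}y_mx_m$. Stage 2 then divides the output weights of each used expert by $\tanh\frac12$, which gives zero loss.

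Fix any permutations of experts and neurons, and an input on which the routes then differ. Whichever expert is selected at the midpoint, at most one of its two parents was trained on this input. Its preactivations are therefore at most $\frac14$ in absolute value, and its output is at most $\tanh\frac14/\tanh\frac12<0.54$ in absolute value. Hence

$$B\ge\Delta/5\quad\text{at every width }h\ge1.$$

With independent standard Gaussian router weights and zero biases, the routes are independent and uniform, so $\Delta\to1-1/n$ as $N\to\infty$. For comparison, the zero predictor has loss $1$.

## 5 Connectivity and the Need for Routing under General Optimizers

On symmetric tasks, the analysis of training can be dispensed with. We return to the general networks of Section 2, with $\Lambda$ MoE layers, and define

$$\mathcal L_{\rm fix}(\phi)=\min_S\frac1N\sum_m\min\big\{1,\ \|f_S(x_m;\phi)-y_m\|^2\big\}.$$

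This is the truncated loss of the best route used for all inputs. For single-token inputs, it measures the best subnetwork that keeps only $k$ routed experts in each layer.

**Theorem 5.1 (Connectivity makes routing unnecessary).** *Let $\phi_A,\phi_B$ be independent random parameters with $\|\phi_A\|_\infty,\|\phi_B\|_\infty\le R$, and suppose that the sequence $(T(x_m;\phi_A))_{m\le N}$ is exchangeable. Fix $\gamma,\delta>0$, and let $p_\gamma$ be the fraction of inputs with $\operatorname{mar}(x_m;\phi_A)<\gamma$. With probability at least $1-\delta$,*

$$\mathcal L_{\rm fix}(\phi_B)\le C\Big(B_R(\phi_A,\phi_B)+\max\{\mathcal L(\phi_A),\mathcal L(\phi_B)\}\Big)^\omega+p_\gamma+\sqrt{\frac{8\big(\Lambda\log n!+\log(1/\delta)\big)}{N}},$$

*where $C$ and $\omega$ are the constants of Theorem 3.1.*

The proof is in Appendix D. Exchangeability holds, for instance, when $N$ one-hot keys must be mapped to $N$ distinct one-hot values, with linear first and last blocks whose entries are initialized i.i.d. Renaming the key–value pairs then preserves the law of training, for SGD or Adam on uniformly shuffled data and for any number of steps. On this task, accurate models with clear margins can be linearly connected only if they do not need their routers to choose experts.

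## 6 Conclusion

Wide experts average out the randomness of their neurons, but they retain the effect of the initial routers. For sparse MoE networks, we proved that the resulting differences in routing create a barrier that neither width nor bounded symmetries remove, and that sharing the initial routers eliminates it. Our results concern the squared loss, analytic activations and a fixed backbone dimension. The training analysis assumes a fixed number of steps followed by a least-squares fit. Extensions to cross-entropy, to ReLU experts and to dense gates of arbitrary sharpness remain open.

## Appendix A. Proof of the Replay Inequality

We use the following form of the two-constants theorem [10, Section 4.3]. Let $\Omega\subset\mathbb C$ be a bounded convex domain, $I\subset\Omega$ a closed segment of positive length, and $\zeta_0\in\Omega\setminus I$. Let $\omega\in(0,1)$ be the harmonic measure of $I$ in $\Omega\setminus I$ at $\zeta_0$. Then every bounded holomorphic function $F$ on $\Omega$ satisfies

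$$|F(\zeta_0)|\le\big(\sup\nolimits_I|F|\big)^\omega\big(\sup\nolimits_\Omega|F|\big)^{1-\omega}.\tag{2}$$

Let $\mathcal U_r$ be the set of complex parameters at sup-distance less than $r$ from the real cube $\{\|\phi\|_\infty\le R\}$.

**Lemma A.1 (Analyticity uniform in the width).** *There are $r,M>0$, independent of $h$, such that for every route $S$ and every $x$ in a given bounded set, $f_S(x;\cdot)$ and all scores computed under $S$ extend holomorphically to $\mathcal U_r$ with norm at most $M$.*

*Proof.* We induct over the blocks. Suppose that the input $u(\cdot)$ of a block is holomorphic on $\mathcal U_r$, bounded by $M$, and real at real parameters. Let $\phi$ lie in the real cube and let $\|\phi'-\phi\|_\infty<r'<r$. The Schwarz lemma on the complex line through $\phi$ and $\phi'$ gives

$$\|u(\phi')-u(\phi)\|\le2Mr'/r.$$

For small $r'$, the set $u(\mathcal U_{r'})$ therefore lies in any prescribed complex neighborhood of the real ball of radius $M$.

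A backbone block, the function $\psi$, and the gates for a fixed selection are real-analytic functions of a number of variables that does not depend on $h$. Each has a bounded holomorphic extension to a neighborhood of any compact real box. An expert is an average of terms $a_j\psi(u;w_j)$, so it obeys the same bound as a single term. Thus the scores and the output of the block are holomorphic and bounded on $\mathcal U_{r'}$, with $r'$ and the bound independent of $h$. There are finitely many blocks and routes. ∎

*Proof of Theorem 3.1.* Put $\rho=r/(2R)$ and $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho\}$. Then $\phi_\zeta\in\mathcal U_r$ for all $\zeta\in\Omega$.

**Step 1. The routes persist.** By Cauchy's estimate, every score computed under an imposed route is $(M/\rho)$-Lipschitz in $t\in[0,1]$. Set $\ell=\min\{1/2,\gamma\rho/(4M)\}$, and suppose that $\operatorname{mar}(x_m;\phi)\ge\gamma$. Under the route $T(x_m;\phi)$, selected scores exceed unselected ones by at least $\gamma/2$ throughout $[0,\ell]$. Induction over the layers shows that this is the route that $\phi_t$ actually takes.

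**Step 2. Smallness propagates.** Define $e(\zeta)\in\mathbb C^{Np}$ by

$$e_m(\zeta)=N^{-1/2}\big(f_{T(x_m;\phi)}(x_m;\phi_\zeta)-y_m\big)\,\mathbf 1\{\operatorname{mar}(x_m;\phi)\ge\gamma\}.$$

This function is holomorphic on $\Omega$, with norm at most $M_1=M+\max_m\|y_m\|$. By Step 1, $\|e(t)\|^2\le\varepsilon:=\sup_{0\le t\le\ell}\mathcal L(\phi_t)$ on $[0,\ell]$. Choose a real unit vector $v$ with $v^\top e(1)=\|e(1)\|$, and apply (2) to $F=v^\top e$ with $I=[0,\ell]$ and $\zeta_0=1$. We obtain

$$\mathcal R_\gamma(\phi'\mid\phi)=\|e(1)\|^2\le M_1^{2-2\omega}\varepsilon^\omega.$$

The second inequality of the theorem follows from the definition of $B$. ∎

## Appendix B. Results on Trained Networks

### B.1 Proof of Theorem 4.1

The proof has five steps. We first solve Stage 2. We then fix all routing decisions, which makes infinite-width training analytic in $(\eta,V)$. Next, we check nondegeneracy at the single point $(\eta,V)=(0,0)$. Finally, we return to finite width and apply Theorem 3.1.

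**Step 1. The result of Stage 2.** At $\phi^K$, let $u_m$ and $g_{im}$ be the input and the gates of the last layer on $x_m$. Let $u_m^S$ and $g^S_{im}$ be the same quantities under an imposed route $S$. With $i$ ranging over all experts of the last layer, put

$$\kappa_i(u,u')=\frac1h\sum_j\psi(u;w_{ij})\psi(u';w_{ij}),$$

$$G_{mm'}=\sum_ig_{im}g_{im'}\kappa_i(u_m,u_{m'}),\qquad q^{m,S}_{m'}=\sum_ig^S_{im}g_{im'}\kappa_i(u^S_m,u_{m'}).$$

Gradient flow changes $a_{ij}$ by $\sum_mg_{im}\psi(u_m;w_{ij})\alpha_m$ for some vectors $\alpha_m\in\mathbb R^p$. This changes the predictions by $G\alpha$ and changes no score. If $G$ is invertible, the flow converges to

$$\alpha=G^{-1}\big(y_m-f(x_m;\phi^K)\big)_{m\le N},$$

and the loss is zero. The error of the final network on $x_m$ under the route $S$ is then

$$e^{m,S}=f_S(x_m;\phi^K)-y_m+\sum_{m'}q^{m,S}_{m'}\alpha_{m'}.\tag{3}$$

We append to Stage 1 the forward passes at $\phi^K$, both actual and imposed, and the computation of $G$, $q^{m,S}$ and $(\det G)\,e^{m,S}$. The last quantity is defined through the adjugate of $G$, so the result is again a program of the form (P1)–(P4).

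**Step 2. Training along a fixed itinerary.** An *itinerary* is a list of outcomes for all branches (P4), including those at $\phi^K$. There are finitely many itineraries. Impose one, whether or not it agrees with the scores, and replace each average (P3) by an integral over the initial value $z\sim\nu$ of the neuron.

By induction over the instructions, every global variable is now a real-analytic function of $(\eta,V)$ on the whole space, and every neuron variable is a real-analytic function of $(\eta,V,z)$. Integration preserves analyticity because $\nu$ has compact support.

**Step 3. Nondegeneracy.** For each itinerary, consider the following analytic functions of $(\eta,V)$:

- (a) the derivative with respect to the initial bias $b_i$ of each difference $s_i-s_{i'}$, $i\ne i'$, of scores at a branch;
- (b) the Jacobian determinant of the final routers with respect to $V$;
- (c) $\det G$;
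- (d) $\|(\det G)\,e^{m,S}\|^2$, for each $m$ and each $S$ whose last selection $S^{\rm out}$ differs from the last selection $T_m^{\rm out}$ that the itinerary assigns to $x_m$ at $\phi^K$.

We claim that none of them vanishes at $(0,0)$, provided $y$ avoids a set $\mathcal Y$ as in the theorem.

At $\eta=0$ no parameter moves. The input of a layer does not depend on its own router, so (a) equals $1$. So does (b).

If also $V=0$, all experts of a layer compute the same function, and all selected gates equal $g_0$, where $g_0=1/k$ or $1/n$ according to the type of gate. Consequently $u^S_m=u_m^\circ$, and $f_S(x_m;\phi^K)=f_m^\circ$ depends on neither $S$ nor $y$. With $D_i=\operatorname{diag}(g_{im})_m$, assumption (1) gives

$$G=\sum_iD_i\kappa D_i\succeq\lambda_{\min}(\kappa)\,kg_0^2\,I\succ0,$$

which settles (c).

For (d), let $\mathbf 1_m$ be the $m$-th coordinate vector. Equation (3) becomes

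$$e^{m,S}=\sum_{m'}v_{m'}(y_{m'}-f^\circ_{m'}),\qquad v=G^{-1}q^{m,S}-\mathbf 1_m .$$

The vector $v$ does not depend on $y$. It is nonzero, because

$$(Gv)_m=q^{m,S}_m-G_{mm}=\kappa_{mm}\,g_0^2\,\big(|S^{\rm out}\cap T_m^{\rm out}|-k\big)<0.$$

Thus $e^{m,S}$ vanishes at $(0,0)$ only for $y$ in a proper affine subspace. This subspace is determined by $m$, $S^{\rm out}$ and $(T^{\rm out}_{m'})_{m'\le N}$. Let $\mathcal Y$ be the union over these finitely many choices. This proves the claim.

Fix $y\notin\mathcal Y$, and call $\eta$ admissible if none of the functions (a)–(d), for any itinerary, vanishes at $(\eta,0)$. The excluded values are zeros of finitely many nonzero analytic functions on $\mathbb R$, so they have no accumulation point.

For admissible $\eta$, the score differences and the functions (b)–(d) are analytic in $V$ and not identically zero. Their zero sets are therefore Lebesgue null. Almost every $V$ avoids all of them, for all itineraries at once. We call such $V$ *regular*.

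**Step 4. Finite width.** Fix a regular $V$. The infinite-width program, run with actual Top-$k$ selections, meets no tie and follows one itinerary. We claim that the following hold as $h\to\infty$:

- the finite network follows this itinerary with probability tending to one;
- each global variable converges in probability to its infinite-width value;
- each neuron variable $(\xi_j)_j$ satisfies $\max_j|\xi_j-\Xi(z_j)|\to0$ in probability, where $\Xi$ is its infinite-width version and $z_j$ is the initial value of neuron $j$.

We again induct over the instructions. For (P1) and (P2), use uniform continuity on compact sets. For (P3), apply the law of large numbers to the bounded i.i.d. variables $\Xi(z_j)$. For (P4), use that the limiting scores are distinct. Since the limit of $G$ is invertible, the same conclusions hold for $\alpha$, the errors $e^{m,S}$ and the neurons after Stage 2.

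For every regular $V$, the limiting parameters are bounded, the limiting margins are positive, and the limiting errors in (d) are nonzero. By dominated convergence over $V$, there are therefore $R_0,\gamma,D>0$ such that, for all large $h$ and with probability at least $1-\delta/2$, the trained network $\phi$ satisfies

$$\begin{gathered}\mathcal L(\phi)=0,\qquad\|\phi\|_\infty\le R_0,\qquad\min_m\operatorname{mar}(x_m;\phi)\ge\gamma,\\ \|f_S(x_m;\phi)-y_m\|\ge D\quad\text{whenever }S^{\rm out}\ne T^{\rm out}(x_m;\phi).\end{gathered}\tag{4}$$

The same argument shows that $\pi(\eta)$ exists and equals the probability that $\Delta>0$ at infinite width.

**Step 5. The barrier.** Suppose that both runs satisfy (4) and that $\Delta>0$. Let $\tilde\phi$ be an alignment of $\phi_B$ with permutation $\tau$ and $\|\tilde\phi\|_\infty\le R$. For at least one $m$, the route $\tau T(x_m;\phi_A)$ differs in the last layer from $T(x_m;\phi_B)$. Both endpoints have zero loss, so Theorem 3.1 gives

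$$D^2/N\le\mathcal R_\gamma(\tilde\phi\mid\phi_A)\le C\,B(\phi_A,\tilde\phi)^\omega .$$

The theorem follows with $c=(D^2/(CN))^{1/\omega}$. ∎

**Remark B.1 (Verification of (1)).** Let the neuron compute $\sigma(w\cdot u+b)$, with $\sigma$ analytic and not a polynomial. Suppose that the law of $(w,b)$ has support with nonempty interior and that the $u_m^\circ$ are distinct. If $v^\top\kappa v=0$, then $\sum_mv_m\sigma(w\cdot u_m^\circ+b)$ vanishes on an open set, and hence everywhere.

Choose $\xi$ such that the numbers $\xi\cdot u_m^\circ$ are distinct. Differentiating $l$ times along $\xi$ at $w=0$ gives $\sigma^{(l)}(b)\sum_mv_m(\xi\cdot u_m^\circ)^l=0$ for all $b$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant forces $v=0$. For SwiGLU with biases, use the same argument after setting the linear branch to the constant $1$.

### B.2 Proof of Theorem 4.2

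Condition on a regular $V$. By Step 4, the two runs have the same infinite-width limit. Their global parameters differ by $o(1)$. In each expert, their trained neurons are uniformly within $o(1)$ of one common Lipschitz function of the initial neurons. Here and below, $o(1)$ is meant in probability.

We now match neurons as in [4]. The two empirical laws of the initial neurons of an expert converge to $\nu$ in the 1-Wasserstein distance. An optimal coupling of two uniform $h$-point measures can be chosen to be a permutation. Under this permutation the average distance between matched initial neurons is $o(1)$, and hence so is the average distance between matched trained neurons.

All parameters stay in a fixed compact set, on which $a\psi(u;w)$ is Lipschitz for bounded $u$. The margins of $\phi_A$ are bounded away from zero. Induction over the blocks now shows that, uniformly in $t$, the hidden states and scores of $\phi_t$ on the data are within $o(1)$ of those of $\phi_A$, and that the routes coincide. Therefore $\sup_t\mathcal L(\phi_t)=o(1)$.

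For $k=n$ there are no branches and no functions of type (a) or (d). The argument is otherwise unchanged. ∎

## Appendix C. Results on Routing Disagreement and Dense Gating

### C.1 Proof of Proposition 4.3

We work at infinite width. Note that $\Delta>0$ whenever two inputs have equal last selections in one network and different last selections in the other.

**Part 1.** For almost every $V$ there is no tie at $\eta=0$, so the routes are those of the untrained network for all small $\eta$. Dominated convergence gives $\pi(\eta)\to\pi(0)$.

By (1), $u_1^\circ\ne u_2^\circ$. Affine scores can take arbitrary values at two distinct points, so some last router makes different selections on these points, with positive margins. Another, with $k$ dominant biases, makes the same selection on all $u_m^\circ$. Both properties persist under small perturbations of the last router, provided the earlier routers are near zero. Each therefore has positive probability, and $\pi(0)>0$.

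**Part 2.** The gates and their derivatives with respect to the router are bounded on the data, uniformly over all routers. By induction over the $K$ steps, the neurons and the total displacement of the router are bounded independently of $V$. Multiply the two routers of Part 1 by a sufficiently large constant. For all initial routers within distance $1$ of these, the respective properties survive training.

**Part 3.** The law of the final router does not depend on $N$. It has a density: for each itinerary, the map from $V$ to the final router has an almost everywhere nonzero Jacobian by (b), so preimages of null sets are null.

Almost surely the final vectors $W_i$ of run $A$ are distinct. At the two ends of a generic line, this router selects the $k$ largest and the $k$ smallest slopes, and these sets differ because $k<n$. Hence at least two of its open routing regions are nonempty. The closures of the finitely many regions cover the connected input space, so two of the closures share a point $x_*$.

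Conditionally on run $A$, the final router of run $B$ almost surely has no tie at $x_*$, and its selection is constant near $x_*$. The dense sequence of inputs thus contains two points with equal selections in $B$ and different selections in $A$. Almost surely $\Delta>0$ for all large $N$, and dominated convergence completes the proof. ∎

### C.2 Proof of Proposition 4.4

In the Top-1 SMoE layer, the router has zero gradient and does not move. Fix $V$ regular for that layer. At a router $\beta V+o(1)$, as $\beta\to\infty$, the dense gates on the data converge to the Top-1 gates and their derivatives converge to zero.

Induction over the SGD steps gives two conclusions at infinite width. The displacement of the dense router tends to zero, which proves the last assertion of the proposition. The neurons converge, uniformly in their initial value, to those of the Top-1 layer. The matrix $G$ of that layer is invertible, so the convergence persists through Stage 2.

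For dense parameters $\phi$, let $\hat\phi$ denote the same parameters with the router divided by $\beta$, read as a Top-1 layer. Apply Step 4 of Appendix B.1 at fixed $\beta$. We obtain $R_0,\gamma,D$, independent of $\beta$, such that for large $\beta$ and then large $h$, the following hold with probability at least $1-\delta$. Both dense networks have zero loss, and $\hat\phi_A,\hat\phi_B$ satisfy the three inequalities in (4).

Fix any permutations of experts and neurons, discard the gate translation, and let $B$ be the resulting dense barrier. By Step 1 in the proof of Theorem 3.1, the margins of $\hat\phi_t$ are at least $\gamma/2$ for $t\le\ell$. On this interval the dense gate gives total weight at most $ne^{-\beta\gamma/2}$ to the experts other than the top one. Expert outputs are bounded, so the Top-1 loss of $\hat\phi_t$ is at most $2B+C'e^{-\beta\gamma}$, with $C'$ independent of $h$ and $\beta$. If $\Delta>0$, Theorem 3.1 yields

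$$D^2/N\le C\big(2B+C'e^{-\beta\gamma}\big)^\omega.$$

For large $\beta$, this implies $B\ge\frac14\big(D^2/(CN)\big)^{1/\omega}$. ∎

## Appendix D. Proof of Theorem 5.1

For each of the $(n!)^\Lambda$ choices of $\tau$, put

$$X_\tau=\frac1N\sum_m\min\big\{1,\ \|f_{\tau T(x_m;\phi_A)}(x_m;\phi_B)-y_m\|^2\big\}.$$

Condition on $\phi_B$ and on the multiset $\{S_1,\dots,S_N\}$ of routes of $\phi_A$. By independence and exchangeability, these routes are assigned to the inputs by a uniformly random permutation. Therefore

$$\mathbb E X_\tau=\frac1N\sum_{m'}\frac1N\sum_m\min\big\{1,\ \|f_{\tau S_{m'}}(x_m;\phi_B)-y_m\|^2\big\}\ \ge\ \mathcal L_{\rm fix}(\phi_B).$$

We use the martingale argument of Maurey [8]. A transposition changes $X_\tau$ by at most $2/N$. Revealing the permutation one value at a time thus gives a martingale with increments bounded by $2/N$, and Azuma's inequality gives

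$$\mathbb P(X_\tau\le\mathbb EX_\tau-\epsilon)\le e^{-N\epsilon^2/8}.$$

Let $\epsilon$ be the square-root term in the theorem. By a union bound, with probability at least $1-\delta$ we have $\mathcal L_{\rm fix}(\phi_B)\le X_\tau+\epsilon$ for all $\tau$ simultaneously.

Finally, let $\tilde\phi$ be an alignment of $\phi_B$ with permutation $\tau$ and $\|\tilde\phi\|_\infty\le R$. Then $X_\tau\le\mathcal R_\gamma(\tilde\phi\mid\phi_A)+p_\gamma$ and $\mathcal L(\tilde\phi)=\mathcal L(\phi_B)$. Apply Theorem 3.1 and take the infimum over $\tilde\phi$. ∎
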